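# Sharp Error Bounds for the Scaling Limit of Online Learning Algorithms, with Applications to Nonsmooth Regularized Regression and PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Mattingly and Lu showed that the empirical measure of the coordinates of online regularized regression converges, as the dimension $n$ grows, to the solution of a nonlinear PDE. Their theorem gives no rate, concerns a bounded time interval, and excludes the lasso penalty and discontinuous performance metrics. For noisy observations, we remove these restrictions. We only ask that the derivative of the regularizer have uniformly locally bounded variation. After $k\le nT$ iterations, the error is $O(n^{-1/2})$ for pseudo-Lipschitz metrics and $O(k^{-1/2})$ for metrics of bounded variation. Both orders are optimal, and the data may be discrete. Under a one-sided Lipschitz condition, the error stays of order $n^{-1/2}$ at all later times. For the lasso, this covers every learning rate below $2$. The finite-horizon bounds follow from a meta-theorem that does not require exchangeability and that also applies to online sparse PCA.

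## I. Introduction

### A. Motivations

A scaling limit replaces a stochastic algorithm in $\mathbb R^n$ by a low-dimensional equation. For online algorithms with separable regularizers, such a limit was established by Wang, Mattingly and Lu [1]. Their proof requires the derivative $\varphi$ of the regularizer to be Lipschitz and the performance metric to be continuous.

The main applications violate these conditions. The lasso has $\varphi=\beta\,\mathrm{sgn}$, and support recovery is measured by indicator functions. Two footnotes in [1] report numerical evidence that the predictions remain valid in both cases. We prove that they do. We also determine how accurate the predictions are at finite $n$, and for how long.

### B. Two Online Learning Algorithms

The target $\xi\in\mathbb R^n$ and the initial estimate $x_0$ are deterministic; random ones can be conditioned on. The vectors $a_k\in\mathbb R^n$ are i.i.d., with i.i.d. entries of mean $0$ and variance $1$. The scalars $w_k$ and $c_k$ are i.i.d. over $k$, centered, and independent of the $a_k$, with variances $\sigma^2>0$ and $1$. These scalar laws do not depend on $n$ and have all moments finite. The learning rate is $\tau>0$, and $\eta(x)=x-\varphi(x)/n$ acts entrywise.

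**Example 1 (Regularized regression).** Given $y_k=a_k^T\xi/\sqrt n+w_k$, set
$$\tilde x_k=x_k+\tfrac{\tau}{\sqrt n}\big(y_k-\tfrac1{\sqrt n}a_k^Tx_k\big)a_k,\qquad x_{k+1}=\eta(\tilde x_k).$$

**Example 2 (Regularized PCA).** Let $|\xi|=|x_0|=\sqrt n$ and $\omega>0$. Given $y_k=\sqrt{\omega/n}\,c_k\xi+a_k$, set
$$\tilde x_k=x_k+\tfrac\tau n y_ky_k^Tx_k,\qquad x_{k+1}=\sqrt n\,\eta(\tilde x_k)/|\eta(\tilde x_k)|.$$
If the denominator vanishes, put $x_{k+1}=x_k$.

### C. Contributions and Paper Outline

We study the empirical measure $\mu_k^n=\frac1n\sum_i\delta_{(x_k^i,\xi^i)}$. Section II states optimal error bounds for both examples and a time-uniform bound for regression. Section III explains the method. Section IV proves a general meta-theorem, and Section V applies it. The Appendix treats the limiting process and the lower bounds.

*Notation.* We write $\epsilon=n^{-1/2}$, $m(x,\xi)=1+|x|+|\xi|$ and $\langle\mu,f\rangle=\int f\,d\mu$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. For $g:\mathbb R\to\mathbb R$, the measure $|Dg|$ assigns to each open interval the pointwise total variation of $g$ there. Constants $C$ may change from line to line but never depend on $n$, $k$ or $i$. We use Burkholder's inequality for martingale differences $U_j$ in the form
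$$\Big\|\sum_jU_j\Big\|_p^2\le C_p\sum_j\|U_j\|_p^2,\qquad p\ge2.\tag{1}$$

## II. Summary of Main Results

### A. The Limiting Process

Throughout, we assume that for some constant $L$,
$$|\varphi(0)|\le L,\qquad \sup_x|D\varphi|([x,x+1])\le L,\qquad\langle\mu_0^n,x^4+\xi^4\rangle\le L.\tag{2}$$
The moment condition is that of [1]. The conditions on $\varphi$ allow any sum of a Lipschitz function and a function of bounded variation.

The limit is the law of $(X_t,\xi)$, where
$$dX_t=\mathcal G(X_t,\xi,Q_t,R_t)\,dt+\sqrt{\Lambda(Q_t)}\,dB_t,\qquad Q_t=\mathbf Ef_Q(X_t,\xi),\quad R_t=\mathbf Ef_R(X_t,\xi).\tag{3}$$
For regression,
$$\mathcal G=\tau(\xi-x)-\varphi(x),\qquad\Lambda=\tau^2(\sigma^2+Q),\qquad f_Q=(x-\xi)^2,\qquad f_R=0.$$
For PCA, $f_Q=x\xi$, $f_R=x\varphi(x)$, $\Lambda=\tau^2(1+\omega Q^2)$, and
$$\mathcal G=\tau\omega Q\xi-\varphi(x)-x\big[\tau\omega Q^2-R+\tfrac12\Lambda(Q)\big].\tag{4}$$
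This is the drift in [2, Eq. (10)]. The formula printed in [1] has $\omega Q$ for the first $\omega Q^2$ and scales $\varphi$ differently. By Itô's formula, the marginals of (3) solve the corresponding weak PDE.

A *solution* of (3) means a weak solution with $\mathbf EX_t^2$ locally bounded.

**Proposition 1.** *Let the initial law have finite fourth moments, and for PCA let $\mathbf EX_0^2=\mathbf E\xi^2=1$. Then (3) has a solution, unique in law. The quantity $\sup_{t\le T}\mathbf EX_t^2$ is bounded in terms of $T$ and the initial second moments. If initial laws converge weakly with bounded fourth moments, the laws of $(X,\xi)$ converge weakly on $C[0,T]\times\mathbb R$.*

Let $\bar\mu_t$ be the law of $(X_t,\xi)$ when the initial law is $\mu_0^n$. We use two classes of Borel test functions:
$$\begin{aligned}
\mathcal L&=\{f:\ |f(x,\xi)-f(x',\xi)|\le(1+|x|+|x'|+|\xi|)\,|x-x'|\ \text{ for all }x,x',\xi\},\\
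\mathcal V&=\{f:\ |Df(\cdot,\xi)|([x,x+1])\le m(x,\xi)\ \text{ for all }x,\xi\}.
\end{aligned}$$
Up to constant factors, $\mathcal L$ contains the squared error and the overlap. The class $\mathcal V$ contains every function $\mathbf 1(x\ge c,\ \xi\in A)$, so it covers true and false positive counts.

### B. Error Bounds for Online Regularized Regression

**Theorem 1.** *Consider Example 1 under (2). For all $T>0$ and $p\ge2$ there is $C$ such that, for all $n$ and $1\le k\le nT$,*
$$\sup_{f\in\mathcal L}\|\langle\mu_k^n-\bar\mu_{k/n},f\rangle\|_p\le\frac C{\sqrt n},\qquad
\sup_{f\in\mathcal V}\|\langle\mu_k^n-\bar\mu_{k/n},f\rangle\|_p\le\frac C{\sqrt{k\wedge n}}.\tag{5}$$

**Theorem 2.** *Suppose in addition that, for some $\kappa\in\mathbb R$,*
$$(\varphi(x)-\varphi(x'))(x-x')\ge-\kappa(x-x')^2\ \text{ for all }x,x',\qquad \tau^2<2(\tau-\kappa).\tag{6}$$
*Then for every $p\ge2$ there are $C$ and $n_0$ such that (5) holds for all $n\ge n_0$ and all $k\ge1$.*

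For a convex regularizer, such as the lasso, (6) holds whenever $\tau<2$. The nonconvex penalty $\beta\tanh(a|x|)$ studied in [1] satisfies the first inequality with $\kappa=\beta a^2$.

Neither the rates nor the threshold can be improved in general, even by changing the deterministic prediction.

**Proposition 2.** *In Example 1, take $\varphi=0$, $x_0=\xi=0$ and Gaussian data. There is $c>0$ such that:*

1. *for large $n$, $\operatorname{Var}\langle\mu_n^n,x\rangle\ge c/n$;*
2. *for large $n$ and each $1\le k\le n$, some $f\in\mathcal V$ has $\operatorname{Var}\langle\mu_k^n,f\rangle\ge c/k$;*
3. *if $\tau\ge2$, then for every $n$, $\operatorname{Var}\langle\mu_k^n,x\rangle\to\infty$ as $k\to\infty$.*

**Remark 1.** Theorem 1 cannot hold for all bounded measurable $\varphi$. With discrete data and $\varphi=0$, all the $\tilde x_k^i$ lie in a countable set $S$. The choice $\varphi=\mathbf 1_{S^c}$ then produces the iterates of $\varphi=0$ but the limiting equation of $\varphi=1$.

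### C. Error Bounds for Regularized PCA

**Theorem 3.** *The conclusion of Theorem 1 also holds for Example 2 under (2).*

**Corollary 1.** *In either example, assume (2) and $\mu_0^n\to\mu_0$ weakly. Then $(\mu^n_{\lfloor nt\rfloor})_{t\le T}$ converges almost surely, uniformly in the bounded Lipschitz metric, to the marginals of (3) started from $\mu_0$.*

*Proof.* Fix a bounded Lipschitz $f$. Use (5) with $p=6$, a union bound over $k$, and the Borel–Cantelli lemma. This gives $\max_{k\le nT}|\langle\mu_k^n-\bar\mu_{k/n},f\rangle|\to0$ almost surely. Let $f$ range over a countable convergence-determining family and apply Proposition 1. ∎

### D. Connections to Prior Work

The closest results are Theorems 1 and 2 of [1]. For $\sigma>0$ and normalized PCA initialization, Corollary 1 extends them to nonsmooth regularizers. The sparse PCA limit was announced in [2]. Its proof is deferred there, and the PCA verification is deferred again in [1].

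Much of the later theory follows smooth summary statistics. The rate $n^{-1/2}$ is known on bounded intervals for certain closed systems of overlaps [3]. General limit theorems and universality appear in [4], [5], and fluctuations of least-squares SGD in [6]. For Gaussian data, [7] and [8] give quantitative deterministic equivalents; the bound in [8] is $n^{-\varepsilon}$ for every $\varepsilon<1/2$, on bounded intervals. Fan and Wang [9] treat coordinate distributions under separable regularization, for multi-pass SGD. Their result is asymptotic, has a fixed horizon, and assumes that the gradient of the regularizer has two bounded derivatives. These works cover models that we do not. To our knowledge, none gives the limit for discontinuous $\varphi$, the optimal rate for discontinuous metrics, or Theorem 2. For the Euler scheme with Gaussian increments and measurable drift, see [10].

Our proof borrows several ideas. Smoothing at a large multiple of the step size and then absorbing the remainder is the inductive Berry–Esseen method of Bergström and Bolthausen; see [11]. Freezing a Gaussian kernel along a backward flow follows Delarue and Menozzi [12]. Time-uniform estimates by synchronous coupling go back at least to Malrieu [13]. The entropy argument for Proposition 1 follows Lacker [14].

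## III. Main Ideas and Insights

This section is informal.

**An algebra of test functions.** Functions of bounded variation are closed under products. If we evolve a step function backward by the heat equation and multiply its derivative by the drift, we stay in this class. The error over the class therefore satisfies a closed Gronwall inequality, even when the drift jumps.

**One weight for two rates.** In time $t$, a coordinate spreads over a distance $\sqrt t$. We prove an error bound of order $k^{-1/2}$ for step functions, with cubic decay beyond that distance. Integrating over the position of the step gives $\sqrt{t/k}=n^{-1/2}$ for Lipschitz functions.

**A common multiplier.** The leading part of each update is one scalar times a vector with independent entries. The dominant Taylor errors therefore contain signed averages of second and third derivatives of the test function. These derivatives integrate to zero, and the cancellation removes the logarithms that absolute values would produce.

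## IV. Error Bounds for General Rank-One Recursions

### A. The Meta-Theorem

Let $(x_k)$ be adapted to a filtration $(\mathcal F_k)$, with $x_0$ and $\xi$ deterministic. Put $\mathbf E_k=\mathbf E(\cdot\mid\mathcal F_k)$, $\Delta_k^i=x_{k+1}^i-x_k^i$, $m_k^i=m(x_k^i,\xi^i)$ and $m_i=m_0^i$. We write $U=O_k(b)$ if $(\mathbf E_k|U|^q)^{1/q}\le C_qb$ for every $q$. Fix $T$ and assume the following for $k\le nT$.

**(A.1)** $\frac1n\sum_im_i^2\le L$ and $\max_im_i\le Ln^{1/3}$.

**(A.2)** The finitely many components of $f_Q$ lie in $L\mathcal L$, those of $f_R$ lie in $L\mathcal V$, and $|f_Q|+|f_R|\le Lm^2$. On each bounded set of order parameters, $\Lambda$ is Lipschitz, $|\mathcal G|\le Cm$, $|D_x\mathcal G|([x,x+1])\le C$, and
$$|\mathcal G(x,\xi,Q,R)-\mathcal G(x,\xi,Q',R')|\le Cm(x,\xi)\,(|Q-Q'|+|R-R'|).$$

**(A.3)** Equation (3), started from $\mu_0^n$, has a solution on $[0,T+1]$ with $|Q_t|+|R_t|\le L$ and $\Lambda(Q_t)\ge1/L$.

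**(A.4)** The event $\mathcal E_k=\{|x_k|^2\le Ln\}$ satisfies $\mathbf P(\mathcal E_k^c)\le C_qn^{-q}$, and $\||x_k|^2/n\|_q\le C_q$, for every $q$.

**(A.5)** The vector $a_k$ is independent of $\mathcal F_k$ and distributed as in Section I-B. On $\mathcal E_k$,
$$\Delta_k^i=\epsilon\zeta_ka_k^i+O_k(m_k^i/n),\qquad\zeta_k=O_k(1),\qquad\zeta_k=\zeta_k^{(i)}+O_k(\epsilon m_k^i),$$
where $\zeta_k^{(i)}$ is independent of $a_k^i$ given $\mathcal F_k$.

**(A.6)** On $\mathcal E_k$ there are $\tilde x_k^i=x_k^i+O_k(\epsilon)$ such that, with $Q_k^n=\langle\mu_k^n,f_Q\rangle$ and $R_k^n=\frac1n\sum_i\mathbf E_kf_R(\tilde x_k^i,\xi^i)$,
$$|n\mathbf E_k\Delta_k^i-\mathbf E_k\mathcal G(\tilde x_k^i,\xi^i,Q_k^n,R_k^n)|\le C\epsilon m_k^i,\qquad|\mathbf E_k\zeta_k^2-\Lambda(Q_k^n)|\le C\epsilon.$$

**Theorem 4.** *Under (A.1)–(A.6), the bounds (5) hold for $p\ge2$ and $1\le k\le nT$. The constant depends only on $p$, $T$ and the constants in the assumptions.*

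**Remark 2.** Unlike the meta-theorem of [1], this result assumes neither exchangeability nor the Markov property. It does need nondegenerate noise and the structure (A.5), so the two sets of hypotheses are not nested.

### B. Rescaling and Moment Calculations

Put $\mathcal G_t^i(x)=\mathcal G(x,\xi^i,Q_t,R_t)$, and let $\bar{\mathcal G}_t^i(x)$ be its average over $[x-\frac12,x+\frac12]$. This average is $C$-Lipschitz and within $C$ of $\mathcal G_t^i$. Let $\bar x^i$ solve $\dot{\bar x}^i_t=\bar{\mathcal G}^i_t(\bar x^i_t)$ from $x_0^i$. Then $|\bar x^i_t|+|\dot{\bar x}^i_t|\le Cm_i$. Let $X^i$ be the solution in (A.3), conditioned on starting from $(x_0^i,\xi^i)$.

From now on in this section, the times $s,t\le nT+1$ are counted in iterations. Thus $\epsilon\sqrt{1+s}\le C$. For $s\in[k,k+1)$, define
$$z_k^i=\sqrt n(x_k^i-\bar x^i_{k/n}),\qquad \tilde z_s^i=\sqrt n(\tilde x_k^i-\bar x^i_{s/n}),\qquad Z_s^i=\sqrt n(X^i_{s/n}-\bar x^i_{s/n}).$$
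On $\mathcal E_k$ we have $\tilde z_s^i=z_k^i+O_k(1)$. Also $dZ^i_s=b_s^i(Z^i_s)\,ds+\sqrt{\lambda_s}\,dB_s$, where $\lambda_s=\Lambda(Q_{s/n})$ and
$$b_s^i(z)=\epsilon\big[\mathcal G^i_{s/n}(\bar x^i_{s/n}+\epsilon z)-\bar{\mathcal G}^i_{s/n}(\bar x^i_{s/n})\big].$$
Define $\bar b_s^i$ in the same way, with $\bar{\mathcal G}$ in both places. For every interval $I$,
$$\bar b_s^i(0)=0,\quad\operatorname{Lip}\bar b_s^i\le C\epsilon^2,\quad|b_s^i-\bar b_s^i|\le C\epsilon,\quad|Db_s^i|(I)\le C\epsilon(1+\epsilon|I|).\tag{7}$$
By Lemma 6 in Appendix A, the densities of $Z_s^i/\sqrt s$ are uniformly $\frac14$-Hölder and decay faster than every power, uniformly in $s$ and $i$.

We measure the error in the order parameters by the $\mathcal F_k$-measurable quantity
$$\delta_k=1+\int_k^{k+1}\big(\sqrt n\,|Q_k^n-Q_{s/n}|+\sqrt{k+1}\,|R_k^n-R_{s/n}|\big)\,ds.$$
Let $G_k$ be the event that $\mathcal E_j$ holds for all $j\le k$ and $\delta_j\le n^{1/20}$ for all $j<k$. Let $G_k'=G_k\cap\{\delta_k\le n^{1/20}\}$. Both events belong to $\mathcal F_k$, and $G_{k+1}\subset G_k'$.

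**Lemma 1.** *Put $h^i=z_{k+1}^i-z_k^i$ and $\hat m^i=m_i+\epsilon|z_k^i|$. On $\mathcal E_k$, we have $h^i=\zeta_ka_k^i+O_k(\epsilon\hat m^i)=O_k(1)$ and*
$$\begin{aligned}
\mathbf E_kh^i&=\int_k^{k+1}\mathbf E_kb_s^i(\tilde z_s^i)\,ds+O\big(\epsilon\hat m^i\delta_k/\sqrt{k+1}\big),\\
\mathbf E_k(h^i)^2&=\int_k^{k+1}\lambda_s\,ds+O(\epsilon\hat m^i\delta_k),\\
\mathbf E_k(h^i)^3&=\Gamma_k+O(\epsilon\hat m^i),
\end{aligned}$$
*where $\Gamma_k$ is bounded and does not depend on $i$. Moreover, $\|\mathbf 1_{G_k}z_k^i\|_q\le C_q\sqrt k$.*

*Proof.* On $\mathcal E_k$, we have $m_k^i\le C\hat m^i\le C\sqrt n$, and $Q_k^n,R_k^n$ are bounded. Replacing $\zeta_k$ by $\zeta_k^{(i)}$ and back gives
$$\mathbf E_k(\zeta_ka_k^i)^j=\mathbf E_k\zeta_k^j\;\mathbf E(a_k^i)^j+O(\epsilon\hat m^i),\qquad j=2,3.$$
The moment formulas now follow from (A.2), (A.5) and (A.6).

On $G_k'$, the first formula, (7) and (A.1) give $|\mathbf E_kh^i|\le C(1+\epsilon|z_k^i|)/\sqrt{k+1}$. Hence, by (1),
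$$\|\mathbf 1_{G_k}z_k^i\|_q\le C\sqrt k+C\epsilon\sum_{j<k}(j+1)^{-1/2}\|\mathbf 1_{G_j}z_j^i\|_q.$$
Gronwall's inequality finishes the proof. ∎

### C. A Weighted Variation Norm

Let $W_s(z)=(1+|z|/\sqrt{1+s})^3$. For a deterministic family $f=(f_i)_{i\le n}$ of functions on $\mathbb R$, set
$$\|f\|_{(s)}=\max_i\frac1{m_i}\int\frac{d|Df_i|}{W_s},\qquad[f]_k=\frac1n\sum_if_i(z_k^i),\qquad\Xi_s(f)=[f]_{\lfloor s\rfloor}-\frac1n\sum_i\mathbf Ef_i(Z_s^i).$$
Fix $p\ge2$ and define
$$D_k=\sup_{k\le s<k+1}\ \sup_{\|f\|_{(s)}\le1}\|\mathbf 1_{G_k}\Xi_s(f)\|_p,\qquad d_k=1+\sqrt{k+1}\,D_k.$$
Our goal is to prove $d_k\le C$.

A test function $f$ induces the family $f_i^{(s)}(z)=f(\bar x^i_{s/n}+\epsilon z,\xi^i)$, and
$$\|f^{(s)}\|_{(s)}\le C\epsilon\sqrt{1+s}\quad(f\in\mathcal L),\qquad\|f^{(s)}\|_{(s)}\le C\quad(f\in\mathcal V).\tag{8}$$
For the first bound, integrate $C\epsilon(m_i+\epsilon|z|)/W_s(z)$. For the second, split the line into intervals of length $\sqrt n$ and sum $C(m_i+|j|)(1+|j|)^{-3}$ over $j\in\mathbb Z$.

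A *step family* at time $s$ has the form $f_i=c_im_iW_s(v_i)\mathbf 1_{I_i}$. Here $|c_i|\le1$, and $I_i$ is an open or closed half-line with endpoint $v_i$ that does not contain $0$.

If $\|f\|_{(s)}\le1$, the Stieltjes representation writes each $f_i-f_i(0)$ as a probability mixture of such steps. Taking the product of the mixing laws writes the whole family as a mixture of step families. By Minkowski's inequality, it is enough to consider step families in the definition of $D_k$. They satisfy $|f_i|\le m_iW_s$, so Lemmas 1 and 6 give
$$D_k\le C.\tag{9}$$

**Lemma 2.** *(a) Let $s\le t$, $1\le\ell\le2\sqrt{1+t}$ and $W_t(v_i)\le CW_t(\theta_i)$. Put*
$$\chi_i=m_iW_t(v_i),\qquad J_i(z)=1+|z-\theta_i|/\ell,\qquad H_i=\chi_iJ_i^{-8}.$$
*Then*
$$\chi_i\le Cm_iW_t(z)J_i(z)^3,\qquad\|H\|_{(s)}\le C,\qquad\frac1n\sum_i\chi_i\mathbf EH_i(Z_s^i)\le\frac{C\ell}{\sqrt{\ell^2+s}}.$$

*(b) Let $s\in[k,k+1)$, and suppose $\hat z^i=z_k^i+O_k(1)$ on $G_k$. Then*
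$$\Big\|\mathbf 1_{G_k}\frac1n\sum_i\big(\mathbf E_kf_i(\hat z^i)-\mathbf Ef_i(Z_s^i)\big)\Big\|_p\le\frac{C\|f\|_{(s)}\,d_k}{\sqrt{k+1}}.$$

*(c) $\|\mathbf 1_{G_k}\delta_k\|_p\le Cd_k$.*

*Proof.* (a) The first bound is the triangle inequality. Since $W_t\le W_s$, it gives $|H_i'|/W_s\le Cm_i\ell^{-1}J_i^{-6}$, and hence the second bound. It also gives $\chi_iH_i\le Cm_i^2W_s^2J_i^{-2}$. By Lemma 6, the mean of $W_s^2J_i^{-2}$ at $Z_s^i$ is at most $C\min(1,\ell/\sqrt s)$. Now use (A.1).

(b) We may assume that $f$ is a step family. By Markov's inequality,
$$\mathbf E_k|f_i(\hat z^i)-f_i(z_k^i)|\le CH_i(z_k^i),$$
where $H$ is as in (a) with $\ell=1$, $\theta_i=v_i$ and $t=s$. Since $\chi_i\ge1$, part (a) gives $\|\mathbf 1_{G_k}[H]_k\|_p\le C((1+s)^{-1/2}+D_k)$. What remains is $\Xi_s(f)$, whose norm on $G_k$ is at most $D_k$.

(c) Apply (b) and (8), with $\hat z^i=\sqrt n(x_k^i-\bar x^i_{s/n})$ for $f_Q$ and $\hat z^i=\tilde z_s^i$ for $f_R$. ∎

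### D. Decomposition along a Backward Flow

Let $M\ge1$ be a parameter to be chosen later. No constant $C$ below depends on $M$. Fix $K\le nT$, $t\in[K,K+1)$ and a step family $f$ at time $t$. If $t<M^2$, then (9) gives $\sqrt{K+1}\,\|\mathbf 1_{G_K}\Xi_t(f)\|_p\le CM$. We therefore assume $t\ge M^2$.

*Distant steps.* If $W_t(v_i)>n^{1/15}$, then $|f_i|\le m_iW_t^{16}/n$. By Lemmas 1 and 6, these indices contribute at most $C/n$ to $\|\mathbf 1_{G_K}\Xi_t(f)\|_p$. We set $c_i=v_i=0$ for them. Then, for every $i$,
$$\chi_i=m_iW_t(v_i)\le Cn^{2/5}.\tag{10}$$

*Smoothing.* Adding constants does not change $\Xi_t$, so after changing signs we may assume that every $I_i$ is unbounded to the right. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Then $f_i^-\le f_i\le f_i^+$ for two functions of the form
$$c_i\chi_i\,\psi((z-v_i')/M),\qquad v_i'\in\{v_i,\,v_i-M\}.$$
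Their difference is at most $\chi_i\mathbf 1(|z-v_i|\le M)$. Lemma 2(a) with $\ell=M$ gives
$$|\Xi_t(f)|\le|\Xi_t(f^+)|+|\Xi_t(f^-)|+CM/\sqrt t.\tag{11}$$

*Backward evolution.* Fix one of the two smooth families, and omit the index $i$. Solve $\dot\theta_s=\bar b_s(\theta_s)$ backward from $\theta_t=v'$. By (7), $W_t(\theta_s)$ is comparable to $W_t(v)$, and $|\dot\theta_s|\le C\epsilon\chi\le C$. With $N$ standard normal, define
$$V_s=\int_s^t\lambda_r\,dr,\qquad u_s(z)=c\chi\,\mathbf E\psi\Big(\frac{z-\theta_s+\sqrt{V_s}\,N}M\Big),\qquad g_s=(b_s-\dot\theta_s)u_s'.$$
Then $u_t$ is the chosen smooth family, and $\partial_su_s=-\dot\theta_su_s'-\frac12\lambda_su_s''$.

For $k\le K$, put
$$\ell_k=\sqrt{M^2+t-k},\qquad\rho_k=\ell_k/\sqrt t,\qquad\pi_k=(k+1)^{-1/2}+\ell_k^{-1}.$$
Since $\sqrt t\le\ell_k+\sqrt{k+1}$,
$$\sqrt{t/(k+1)}\le\ell_k\pi_k,\qquad\sqrt t\,D_k\le\ell_k\pi_kd_k.\tag{12}$$

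At step $k$, let $J$ and $H$ be as in Lemma 2(a), with $\ell=\ell_k$ and $\theta=\theta_k$. For $s\in[k,k+1]$ with $s\le t$, and all $j\ge1$ and $q\ge0$,
$$|\partial_z^ju_s|\le C_{j,q}\,\chi\,\ell_k^{-j}J^{-q}.\tag{13}$$
To see this, put all derivatives on $\psi$ when $V_s\le M^2$. Otherwise put one on $\psi$ and the rest on the Gaussian density. From (7) and $\epsilon\ell_k\le C$, we also have
$$m_i+\epsilon|z|\le C\chi J,\qquad|b_s|\le C\epsilon\chi J,\qquad|b_s-\dot\theta_s|\le C\epsilon J.\tag{14}$$

**Lemma 3.** *For $k\le K$, and $s\in[k,k+1)$ with $s\le t$,*
$$[\chi H]_k\le C\rho_k+|\Xi_k(\chi H)|,\qquad\|\mathbf 1_{G_k}\Xi_k(\chi H)\|_p\le Cn^{2/5}D_k,$$
$$\|\mathbf 1_{G_k}[H]_k\|_p\le C(\rho_k+D_k),\qquad\|g_s\|_{(s)}\le C\epsilon/\ell_k.$$
*For $k<K$ and $j=2,3$,*
$$\|\mathbf 1_{G_k}[\partial_z^ju_{k+1}]_k\|_p\le C\ell_k^{-j}\big(\rho_k^{9/8}+D_k\big).\tag{15}$$

*Proof.* The first three bounds follow from Lemma 2(a) and (10). By (13) and (14),
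$$|Dg_s|\le C\chi J^{-8}\big(\ell_k^{-1}|Db_s|+\epsilon\ell_k^{-2}dz\big).$$
We have $\chi/W_s\le Cm_iJ^3$, and $|Db_s|$ has mass at most $C\epsilon$ on any interval of length $\ell_k$. This proves the fourth bound.

For (15), the same reasoning gives $\|\partial_z^ju_{k+1}\|_{(k)}\le C\ell_k^{-j}$. It remains to bound the mean of $\partial_z^ju_{k+1}(Z_k)$. If $\rho_k^2\ge1/2$, Lemma 2(a) suffices. Otherwise $k>t/2$. Let $\varrho$ be the density of $Z_k$. The geometric mean of the two bounds in Lemma 6 gives
$$\chi|\varrho(z)-\varrho(\theta_k)|\le\frac{C\chi}{\sqrt t}(\rho_kJ)^{1/8}\Big(\frac1{W_t(z)}+\frac1{W_t(\theta_k)}\Big)\le\frac{Cm_i}{\sqrt t}\rho_k^{1/8}J^4.$$
Since $\int\partial_z^ju_{k+1}\,dz=0$ for $j\ge2$, we may subtract $\varrho(\theta_k)$ from the density. By (13), $|\mathbf E\partial_z^ju_{k+1}(Z_k)|\le Cm_i\ell_k^{-j}\rho_k^{9/8}$. ∎

Itô's formula gives $\mathbf Eu_t(Z_t)=u_0(0)+\int_0^t\mathbf Eg_s(Z_s)\,ds$. Put $S_k=[u_{k+1}]_{k+1}-[u_{k+1}]_k$ for $k<K$, and $S_K=0$. Telescoping yields
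$$\Xi_t(u_t)=\sum_{k<K}(S_k-\mathbf E_kS_k)+\sum_{k\le K}P_k,\tag{16}$$
where
$$P_k=\mathbf E_kS_k+\int_k^{(k+1)\wedge t}\Big([\partial_su_s]_k-\frac1n\sum_i\mathbf Eg_s^i(Z_s^i)\Big)ds.$$
On $G_K$, we may multiply each summand with $k<K$ by $\mathbf 1_{G_k'}$. This preserves the martingale structure of the first sum.

### E. Closing the Estimate

*The predictable terms.* Let $k<K$ and work on $G_k'$. Write $u=u_{k+1}$ and $\ell=\ell_k$. We have $J(z+h)^{-q}\le J(z)^{-q}(1+|h|)^q$, so (13) survives shifts of size $O_k(1)$ in every conditional moment. Taylor's formula gives
$$\mathbf E_kS_k=\sum_{j=1}^3\frac1{j!\,n}\sum_i\partial_z^ju^i(z_k^i)\,\mathbf E_k(h^i)^j+O(\ell^{-4}[H]_k).$$
Insert Lemma 1. For the first-order term, with $z=z_k$ and $\tilde z=\tilde z_s$, use the identity
$$b_s(\tilde z)u'(z)-\dot\theta_su_s'(z)=g_s(\tilde z)+b_s(\tilde z)\big(u'(z)-u_s'(\tilde z)\big)+\dot\theta_s\big(u_s'(\tilde z)-u_s'(z)\big).$$
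By (13) and (14), the last two terms are $O_k(\epsilon\chi\ell^{-2}H(z))$. For the second-order term, use $|u''-u_s''|\le C(\epsilon\chi\ell^{-3}+\ell^{-4})H$. The terms containing $\lambda_su_s''$ cancel, and we obtain
$$\begin{aligned}
|P_k|\le{}&\int_k^{k+1}\Big|\frac1n\sum_i\big(\mathbf E_kg_s^i(\tilde z_s^i)-\mathbf Eg_s^i(Z_s^i)\big)\Big|\,ds\\
&+C\Big(\epsilon\delta_k\pi_k\ell^{-1}[\chi H]_k+|[u''']_k|+\ell^{-4}[H]_k\Big).
\end{aligned}$$
Lemma 2(b) controls the integral. Lemmas 2(c) and 3, together with $\delta_k\le n^{1/20}$, give
$$\|\mathbf 1_{G_k'}\delta_k[\chi H]_k\|_p\le C\big(\rho_kd_k+n^{9/20}D_k\big).$$
Using (12) and (15), we conclude that
$$\sqrt t\,\|\mathbf 1_{G_k'}P_k\|_p\le C\Big(t^{-1/16}\ell_k^{-15/8}+\ell_k^{-3}+\big(\epsilon\pi_k+n^{-1/20}\pi_k^2+\ell_k^{-2}\pi_k\big)d_k\Big).\tag{17}$$
For $k=K$, the bound $|\partial_su_s|+|g_s|\le CH/\ell_K$ gives
$$\sqrt t\,\|\mathbf 1_{G_K}P_K\|_p\le C(1+d_K/M).\tag{18}$$

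*The martingale terms.* Expand to second order and use $h^i=\zeta_ka_k^i+O_k(\epsilon\hat m^i)$:
$$\begin{aligned}
S_k={}&\frac{\zeta_k}n\sum_i(u^i)'(z_k^i)\,a_k^i+\frac{\zeta_k^2}{2n}\sum_i(u^i)''(z_k^i)\big((a_k^i)^2-1\big)\\
&+\tfrac12\zeta_k^2[u'']_k+O_k\big(\epsilon\ell^{-1}[\chi H]_k+\ell^{-3}[H]_k\big).
\end{aligned}$$
Given $\mathcal F_k$, each of the two sums has independent centered terms. By Hölder's inequality and (1), the first line is $O_k(\epsilon\ell^{-1}[\chi H]_k^{1/2})$. Lemma 3 therefore gives
$$\|\mathbf 1_{G_k'}S_k\|_p^2\le C\Big(\frac{\epsilon^2}{\ell^2}\big(\rho_k+n^{2/5}D_k+n^{4/5}D_k^2\big)+\frac{\rho_k^{9/4}+D_k^2}{\ell^4}+\frac{\rho_k^2}{\ell^6}\Big),$$
where we used $\rho_k\le\sqrt2$. By (12) and $\pi_k\le2$,
$$t\,\|\mathbf 1_{G_k'}S_k\|_p^2\le C\Big(\epsilon\pi_k+t^{-1/8}\ell_k^{-7/4}+\ell_k^{-4}+\big(n^{-1/10}\pi_k^2+\ell_k^{-2}\pi_k\big)d_k^2\Big).\tag{19}$$

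*Proof of Theorem 4.* The terms in (17) and (19) that do not contain $d_k$ have bounded sums over $k<K$. For $n\ge2$, we also have
$$\sum_{k<K}\pi_k^2\le C\log n,\qquad\sum_{k<K}\ell_k^{-2}\pi_k\le\frac CM,\qquad\Big(\sum_{k<K}\pi_k^{3/2}\Big)^{2/3}\le Cn^{1/6}.\tag{20}$$
For the middle bound, split the sum at $k=t/2$ and use $t\ge M^2$.

Combine (1), (11) and (16)–(20), and apply Hölder's inequality to $\sum\epsilon\pi_kd_k$. Taking the supremum over $t$ and $f$ gives
$$d_K\le CM+C\Big(\frac1n\sum_{k<K}d_k^3\Big)^{1/3}+C\big(M^{-1/2}+n^{-1/20}\log n\big)\max_{k\le K}d_k.$$
The right side is nondecreasing in $K$, so it also bounds $\max_{k\le K}d_k$. Choose $M$, and then $n_0$, so that the last coefficient is at most $1/2$ for $n\ge n_0$. Absorb the last term, cube, and apply Gronwall's inequality. We get
$$\max_{k\le nT}d_k\le C.\tag{21}$$
For $n<n_0$, this follows from (9).

It remains to remove the indicator. By Lemma 2(c) and Markov's inequality,
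$$\mathbf P(G_K^c)\le\sum_{k\le K}\mathbf P(\mathcal E_k^c)+C_p\,n^{1-p/20}.$$
The events $G_K$ do not depend on $p$, so this probability is smaller than every power of $n$. The measures $\mu_k^n$ and $\bar\mu_{k/n}$ have the same $\xi$-marginal. Hence $|\langle\mu_k^n-\bar\mu_{k/n},f\rangle|\le C(1+|x_k|^2/n)$ for $f\in\mathcal L\cup\mathcal V$, and by (A.4) the event $G_k^c$ contributes $O(1/n)$ in $L^p$. Now (8) and (21) give (5). ∎

The same construction yields a stability estimate that we need for Theorem 2.

**Lemma 4.** *Assume (A.1), and let $\mathcal G$ be the regression drift. For a measurable $\Lambda:[0,1]\to[1/L,L]$, let $\nu^\Lambda$ be the time-one law of $(X,\xi)$ under $dX=\mathcal G\,dt+\sqrt{\Lambda_t}\,dB$, started from $\mu_0^n$. Then*
$$\sup_{f\in\mathcal V}|\langle\nu^\Lambda-\nu^{\Lambda'},f\rangle|\le C\big(\epsilon+\|\Lambda-\Lambda'\|_{L^3[0,1]}\big).$$

*Proof.* The two rescaled diffusions $Z$ and $Z'$ have the same drift $b$. Redefine $\Xi_s(f)=\frac1n\sum_i\mathbf E(f_i(Z_s'^i)-f_i(Z_s^i))$ for $s\le n$, and define $d_k$ from it as before. Repeat Section IV-D with $M=1$. Itô's formula now gives
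$$\Xi_t(u_t)=\int_0^t\Big(\Xi_s(g_s)+\frac{\Lambda'_{s/n}-\Lambda_{s/n}}{2n}\sum_i\mathbf E(u_s^i)''(Z_s'^i)\Big)ds.$$
By (13) and Lemma 2(a), the last average is $O(\ell_{\lfloor s\rfloor}^{-1}t^{-1/2})$. Using $\|g_s\|_{(s)}\le C\epsilon/\ell_{\lfloor s\rfloor}$, and (9) on the final partial step, we obtain
$$d_K\le C+C\Big(\frac1n\sum_{k<K}d_k^3\Big)^{1/3}+C\sqrt n\,\|\Lambda-\Lambda'\|_{L^3}$$
from Hölder's inequality and (20). Apply Gronwall's inequality and then (8) at $s=n$. ∎

## V. Regularized Regression and PCA: Proofs and Technical Details

The moment condition in (2) implies (A.1), after enlarging $L$. In both examples, (A.2) follows from the conditions on $\varphi$, and (A.3) follows from Proposition 1. We also use $|\varphi(x)-\varphi(x')|\le L(1+|x-x'|)$.

### A. Bounding the MSE and Higher-Order Moments

Consider regression. Put $u=x_k-\xi$, $e_k=|u|^2/n$ and $\zeta_k=\tau(w_k-\epsilon a_k^Tu)$. Then
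$$\tilde x_k^i=x_k^i+\epsilon\zeta_ka_k^i,\qquad\Delta_k^i=\epsilon\zeta_ka_k^i-\varphi(\tilde x_k^i)/n.\tag{22}$$
Let $\alpha=\tau-\kappa$ if (6) is assumed, and $\alpha=\tau-L$ otherwise. In both cases,
$$(x-\xi)\,\mathcal G(x,\xi)\le-\alpha(x-\xi)^2+C(1+|\xi|)\,|x-\xi|.\tag{23}$$

**Lemma 5.** *Under (A.1), there is $B$ such that $\|(e_k-B)_+\|_q\le C_q\epsilon$ for all $q$ and $k\le nT$. If (6) also holds and $n\ge n_0(q)$, this is true for all $k$, and $\sup_k\|x_k^i\|_q\le C_qm_i$.*

*Proof.* Put $s_k=\sqrt{1+e_k}$. By (1), $\zeta_k=O_k(s_k)$, $\epsilon a_k^Tu=O_k(s_k)$ and $|a_k|^2/n=1+O_k(\epsilon)$. From (22),
$$\Delta_k^i=O_k(\epsilon s_k),\qquad n\mathbf E_k\Delta_k^i=\mathcal G(x_k^i,\xi^i)+O(1+\epsilon s_k),$$
$$\mathbf E_k|\Delta_k|^2=\tau^2(\sigma^2+e_k)+O(\epsilon s_k^2),\qquad e_{k+1}-e_k=O_k(s_k^2/n).$$
Thus, by (23), for large $n$,
$$n\mathbf E_k(e_{k+1}-e_k)\le-(2\alpha-\tau^2)e_k+C(s_k+\epsilon s_k^2)\le-\gamma e_k+C.$$
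Under (6) we take $\gamma=\alpha-\tau^2/2>0$. Otherwise $\gamma$ is a negative constant. Iterating over the relevant range of $k$ gives $e_k\le B+N_k$, where
$$N_k=\sum_{j<k}(1-\gamma/n)^{k-1-j}(e_{j+1}-\mathbf E_je_{j+1}).$$
By (1), $\|N_k\|_q\le C_q\epsilon\max_{j<k}\|1+e_j\|_q$. For $n\ge n_0(q)$, induction on $k$ gives $\|e_k\|_q\le B+1$, and the bound on $(e_k-B)_+$ follows. On a finite horizon, smaller $n$ are covered by enlarging $C_q$.

Now assume (6), and let $q\ge2$ be even. The binomial formula, (23) and Young's inequality give
$$\begin{aligned}
n\big(\mathbf E_k(u^i+\Delta_k^i)^q-(u^i)^q\big)&\le-q\alpha(u^i)^q+C|u^i|^{q-1}(m_i+s_k)+C(u^i)^{q-2}s_k^2+Cs_k^q\\
&\le-\alpha(u^i)^q+C(m_i^q+s_k^q).
\end{aligned}$$
Take expectations and iterate. ∎

### B. The Drift and Diffusion Terms

*Proof of Theorem 1.* Lemma 5 gives (A.4). Equation (22) gives (A.5), with $\zeta_k^{(i)}=\zeta_k+\tau\epsilon u^ia_k^i$. Finally,
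$$n\mathbf E_k\Delta_k^i=\tau(\xi^i-x_k^i)-\mathbf E_k\varphi(\tilde x_k^i),\qquad\mathbf E_k\zeta_k^2=\tau^2(\sigma^2+e_k),$$
which gives (A.6). Theorem 4 applies. Note that the constant depends on the initial data only through (A.1). ∎

*Proof of Theorem 3.* Normalization gives (A.4). Put $Q=\xi^Tx_k/n$ and
$$\zeta_k=\tau\epsilon\,y_k^Tx_k=\tau\big(\sqrt\omega\,c_kQ+\epsilon a_k^Tx_k\big),\qquad\zeta_k^{(i)}=\zeta_k-\tau\epsilon x_k^ia_k^i.$$
Then $\zeta_k=O_k(1)$, $\mathbf E_k\zeta_k^2=\Lambda(Q)$, and
$$\tilde x_k^i-x_k^i=\epsilon\zeta_ka_k^i+O_k(m_k^i/n),\qquad n\mathbf E_k(\tilde x_k^i-x_k^i)=\tau(x_k^i+\omega Q\xi^i).\tag{24}$$
Let $U=|\eta(\tilde x_k)|^2-n$. Expanding the square and using $|y_k|^2/n=1+O_k(\epsilon)$, we find
$$U=(1+2/\tau)\zeta_k^2-\frac2n\sum_i\tilde x_k^i\varphi(\tilde x_k^i)+O_k(\epsilon).$$
Hence $U=O_k(1)$ and
$$\tfrac12\mathbf E_kU=\tau(1+\omega Q^2)+\tfrac12\Lambda(Q)-R_k^n+O(\epsilon).$$

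We have $\eta(\tilde x_k)=x_{k+1}\sqrt{1+U/n}$ and $|x_{k+1}^i|\le\sqrt n$. For $r\ge-1$, we have $|\sqrt{1+r}-1|\le|r|$ and $|\sqrt{1+r}-1-r/2|\le r^2/2$. The first inequality gives $\Delta_k^i=O_k(\epsilon)$. The second then gives
$$n(x_{k+1}^i-\tilde x_k^i)=-\varphi(\tilde x_k^i)-\tfrac12Ux_k^i+O_k(\epsilon).$$
Adding (24) proves (A.5), and proves (A.6) with the drift (4). Theorem 4 applies. ∎

### C. The Infinite Horizon

*Proof of Theorem 2.* We may take $p\ge3$. Recall that $\alpha=\tau-\kappa$ and $\gamma=\alpha-\tau^2/2>0$. By (23), every solution of (3) satisfies $\dot Q_t\le-\gamma Q_t+C$, so its second moments stay bounded for all time. Put
$$\mathcal D_k=\sup_{f\in\mathcal L}\|\langle\mu_k^n-\bar\mu_{k/n},f\rangle\|_p.$$

*Restarting.* Fix $k$, put $t=k/n$, and let
$$A_k=\{e_k\le B+1,\ \max_i|x_k^i|\le n^{1/3}\}.$$
By (2), $m_i\le Cn^{1/4}$. Lemma 5 therefore gives $\mathbf P(A_k^c)\le Cn^{-p}$ for large $n$, uniformly in $k$. By Hölder's inequality, $A_k^c$ contributes $O(\epsilon)$ to the errors in (5) at any iteration. On $A_k$, the state $x_k$ satisfies (A.1), so Theorem 1 applies conditionally on $\mathcal F_k$.

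Given $\mathcal F_k$, we run two diffusions from the same initial point, drawn from $\mu_k^n$, with the same Brownian motion:

- $X'$ solves the nonlinear equation (3). Its law at time $s$ is $\nu_s'$, and its order parameter is $Q_s'$.
- $X''$ solves the linear equation with diffusion coefficient $\Lambda(Q_{t+s})$. Its law is $\nu_s''$.

This coupling exists by the Yamada–Watanabe theorem [15, Sec. 5.3.D], since (6) gives pathwise uniqueness. Let $\mathsf P_s$ be the deterministic transition operator of the linear equation from time $0$ to time $s$.

Two solutions of the linear equation, started from $x$ and $x'$ and driven by the same noise, satisfy
$$|X_s^x-X_s^{x'}|\le e^{-\alpha s}|x-x'|,\qquad\mathbf E(X_s^x)^2\le Cm(x,\xi)^2.\tag{25}$$
Thus $\mathsf P_s\mathcal L\subset Ce^{-\alpha s}\mathcal L$. For $f\in\mathcal L$, the quantity
$$U_s(f)=\langle\nu_s''-\bar\mu_{t+s},f\rangle=\langle\mu_k^n-\bar\mu_t,\mathsf P_sf\rangle$$
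therefore satisfies $\|U_s(f)\|_p\le Ce^{-\alpha s}\mathcal D_k$.

*Contraction.* Let $r_s^2=\mathbf E_k(X_s'-X_s'')^2$. The triangle inequality in $L^2$ gives
$$\big|\sqrt{\sigma^2+Q_s'}-\sqrt{\sigma^2+Q_{t+s}}\big|\le r_s+|U_s(f_Q)|/(2\sigma).\tag{26}$$
By Itô's formula and (6),
$$\tfrac d{ds}r_s^2\le-2\alpha r_s^2+\tau^2\big(r_s+|U_s(f_Q)|/(2\sigma)\big)^2\le-\gamma r_s^2+CU_s(f_Q)^2.$$
Since $r_0=0$ and $\gamma<2\alpha$, Minkowski's inequality gives $\|r_s\|_p\le Ce^{-\gamma s/2}\mathcal D_k$. On $A_k$, both diffusions have uniformly bounded second moments. Hence $|\langle\nu_s'-\nu_s'',f\rangle|\le Cr_s$ for $f\in\mathcal L$.

Adding the error from Theorem 1, we obtain
$$\mathcal D_{k+j}\le C_1e^{-\gamma j/(2n)}\mathcal D_k+C(T)\,\epsilon,\qquad0\le j\le nT,$$
where $C_1$ does not depend on $T$. Choose an integer $T$ with $C_1e^{-\gamma T/2}\le1/2$. Since $\mathcal D_0=0$, it follows that $\sup_k\mathcal D_k\le C\epsilon$.

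*Discontinuous metrics.* Let $f\in\mathcal V$. The first $n$ iterations are covered by Theorem 1. For later ones, write
$$\langle\mu^n_{k+n}-\bar\mu_{t+1},f\rangle=\langle\mu_{k+n}^n-\nu_1',f\rangle+\langle\nu_1'-\nu_1'',f\rangle+\langle\mu_k^n-\bar\mu_t,\mathsf P_1f\rangle.$$
On $A_k$, the first term is $O(\epsilon)$ in $L^p$ by Theorem 1. So is the second, by Lemma 4, (26) and $p\ge3$.

For the third term, it suffices to show that $\mathsf P_1f\in C\mathcal L$. By Lemma 6, the density of $X_1^x$ at $v$ is at most $C(1+|v-\bar x|)^{-3}$, for some $|\bar x|\le Cm(x,\xi)$. If $|x-x'|\le1$, then (25) gives
$$|\mathsf P_1f(x,\xi)-\mathsf P_1f(x',\xi)|\le\int\mathbf P\big(|X_1^x-v|\le|x-x'|\big)\,|Df(\cdot,\xi)|(dv)\le Cm(x,\xi)\,|x-x'|.$$
Larger distances follow by subdivision. ∎

## VI. Conclusion

The PDE limit of online regression and PCA holds for nonsmooth regularizers and discontinuous metrics. Its error is of order $n^{-1/2}$ at each positive macroscopic time, and this order is optimal for regression. Under (6), the regression error does not grow with time. Our argument relies on nondegenerate noise and does not treat $\sigma=0$. It also leaves open the long-time behavior of PCA and of regularizers that violate (6).

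## Appendix

### A. A Density Estimate

**Lemma 6.** *Let $dY_t=\beta_t(Y_t)\,dt+\sqrt{\lambda_t}\,dB_t$ with $Y_0=0$. Suppose that $\beta$ and $\lambda$ are deterministic and measurable, $|\beta_t(y)|\le L(1+|y|)$, and $1/L\le\lambda_t\le L$. For $0<t\le T$, the variable $Y_t/\sqrt t$ has a density $\hat\varrho_t$ with*
$$\hat\varrho_t(v)\le C_q(1+|v|)^{-q}\ \text{ for all }q,\qquad|\hat\varrho_t(v)-\hat\varrho_t(v')|\le C|v-v'|^{1/4}.$$
*The constants depend only on $q$, $L$ and $T$.*

We apply this to $Y=X^i-\bar x^i$, for which the constants do not depend on the starting point.

*Proof.* Gronwall's inequality gives $\|Y_t\|_q\le C_q\sqrt t$. Let $\phi_a$ be the centered normal density of variance $a$, and let $A_t=\int_0^t\lambda_r\,dr$. By Itô's formula, the law $\varrho_t$ of $Y_t$ satisfies
$$\varrho_t=\phi_{A_t}-\int_0^t\phi'_{A_t-A_r}*(\beta_r\varrho_r)\,dr.$$
Since $\|\phi_a'\|_{L^3}=Ca^{-5/6}$, this law has a density with $\|\varrho_t\|_{L^3}\le Ct^{-1/3}$. Consequently,
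$$\|\beta_r\varrho_r\|_{L^2}^2\le\Big(\int\beta_r^4\varrho_r\Big)^{1/2}\Big(\int\varrho_r^3\Big)^{1/2}\le Cr^{-1/2}.$$
Also $\|\phi_a'(\cdot+h)-\phi_a'\|_{L^2}\le C|h|^{1/4}a^{-7/8}$. The $\frac14$-Hölder seminorm of $\varrho_t$ is therefore at most
$$Ct^{-5/8}+C\int_0^t(t-r)^{-7/8}r^{-1/4}\,dr\le Ct^{-5/8}.$$
Rescaling gives the second claim.

By that claim, $\hat\varrho_t\ge\hat\varrho_t(v)/2$ on an interval of length $c\,\hat\varrho_t(v)^4$ on each side of $v$. Thus $\hat\varrho_t(v)^5\le C\,\mathbf P(|Y_t|\ge|v|\sqrt t)$, which gives the first claim. ∎

### B. Proof of Proposition 1

*Existence and uniqueness.* First project $(Q,R)$ onto a large ball inside the coefficients. For regression, also replace $Q$ by $|Q|$ in $\Lambda$. The invertible deterministic time change $a=\int_0^t\Lambda(Q_s)\,ds$ turns (3) into
$$dY_a=(\mathcal G/\Lambda)(Y_a,\xi,S_a)\,da+dB_a,\qquad S_a=\mathbf E(f_Q,f_R)(Y_a,\xi).$$
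For a prescribed measurable path $S$, the drift is measurable with linear growth. By Girsanov's theorem, the SDE has a weak solution that is unique in law [15, Sec. 5.3]. Its fourth moments are bounded uniformly in $S$.

The laws corresponding to $S$ and $S'$ have relative entropy $\mathcal H_a\le C\int_0^a|S-S'|^2$ on $[0,a]$. Entropy dominates the squared Hellinger distance, so the Cauchy–Schwarz inequality gives
$$|\mathbf Ef-\mathbf E'f|^2\le2(\mathbf Ef^2+\mathbf E'f^2)\,\mathcal H_a.$$
Apply this to the components of $(f_Q,f_R)$. Picard iteration then gives a unique fixed point $S$.

Return to the original time. The order parameters are bounded by $C(1+\mathbf EX_t^2+\mathbf E\xi^2)$, which is continuous in $t$. While the projection is inactive, Itô's formula gives $\dot Q_t\le C(1+Q_t)$ for regression. For PCA it gives
$$\tfrac d{dt}\mathbf EX_t^2=2\big[\tau\omega Q_t^2-R_t+\tfrac12\Lambda(Q_t)\big]\,(1-\mathbf EX_t^2),$$
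so $\mathbf EX_t^2=1$. Hence the projection is never active on $[0,T]$ if the ball is large enough. Conversely, every solution solves such a truncated equation. This proves existence, uniqueness and the moment bound.

*Continuity.* For converging initial laws, the fourth-moment bounds make the triples $(X,\xi,B)$ tight. Along a subsequence, use a Skorokhod representation in which they converge almost surely. By Lemma 6, the laws of $X_t$ have densities bounded by $C/\sqrt t$, and so does their limit. For each $t>0$, the limiting $X_t$ thus almost surely avoids the countably many discontinuities of $\varphi$.

Uniform integrability now gives convergence of $(Q_t,R_t)$ for every $t>0$. By dominated convergence, the drift integrals converge, and the deterministic integrands $\sqrt{\Lambda(Q_t)}$ converge in $L^2[0,T]$. The limit therefore solves (3), and uniqueness identifies it. ∎

### C. Proof of Proposition 2

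Let $\bar x_k=\langle\mu_k^n,x\rangle$. Gaussian moment calculations give
$$\mathbf E_k\bar x_{k+1}=(1-\tau/n)\bar x_k,\qquad\operatorname{Var}(\bar x_{k+1}\mid\mathcal F_k)\ge\tau^2(\sigma^2+e_k)/n^2,$$
$$\mathbf E_ke_{k+1}=\Big(1-\frac{2\tau}n+\frac{\tau^2(n+2)}{n^2}\Big)e_k+\frac{\tau^2\sigma^2}n.$$
Iterating the law of total variance proves the first claim. If $\tau\ge2$, then $\mathbf Ee_k\to\infty$, which proves the third.

Given $\mathcal F_k$ and $a_k$, the variable $e_{k+1}$ is quadratic in $w_k$, with leading coefficient $\tau^2|a_k|^2/n^2$. Hence $\operatorname{Var}(e_{k+1}\mid\mathcal F_k)\ge2\sigma^4\tau^4/n^2$. It follows that $\operatorname{Var}e_k\ge ck/n^2$ for $k\le n$. So for $F(x)=nx^2/k$, the standard deviation of $\langle\mu_k^n,F\rangle$ is at least $c/\sqrt k$.

Here the centering paths of Section IV-B vanish. The function $(F-A^2)_+$ thus induces the family $(z^2/k-A^2)_+$, whose norm $\|\cdot\|_{(k)}$ is at most $C/A$. By (21) and the bound on $\mathbf P(G_k^c)$, its empirical average has standard deviation at most $C/(A\sqrt k)+C/n$. For a large fixed $A$ and large $n$, the function $(F\wedge A^2)/(2A^2)\in\mathcal V$ therefore proves the second claim. ∎
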